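\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}[2]{\mathrm{St}_{#1,#2}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\frb}{\mathfrak{b}}
\newcommand{\frf}{\mathfrak{f}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frh}{\mathfrak{h}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\ft}{\mathsf{T}}
\newcommand{\sfM}{\mathsf{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scl}{Scl}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OO}{O}
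\DeclareMathOperator{\SO}{SO}

\begin{document}
\title[Families of homogeneous Einstein metrics]{Continuous families of homogeneous Einstein metrics from Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct compact simply connected homogeneous spaces that carry continuous families of invariant Einstein metrics of fixed volume, with any prescribed number of parameters. Each isometry class occurs only finitely many times in a family. Hence a compact homogeneous space can have uncountably many non-homothetic invariant Einstein metrics, and the conjecture that homogeneous Einstein metrics of positive scalar curvature are rigid is false. The examples use Stiefel manifolds of large, unspecified dimension as fibers. Their isotropy representations have equivalent summands, so the finiteness conjecture for pairwise inequivalent summands is not decided here. The same method shows that, over all dimensions, the Lichnerowicz Laplacian of a compact homogeneous manifold with $\Ric=g$ has no uniform lower bound.
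\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen computed the curvatures of the Stiefel manifold $\St{p}{n}$ for the deformation metrics of \cite{HMS}, which depend on a parameter $\alpha>0$. For $p>1$ such a metric is Einstein exactly when
\begin{equation}\label{eq:jensen}
(n-1)\alpha^2-(n-2)\alpha+\frac{p-2}{4}=0 .
\end{equation}
These Einstein metrics go back to Sagle \cite{Sagle} and Jensen \cite{Jensen}. Nguyen suggested that his framework could lead to new Einstein manifolds.

The purpose of this paper is to use Stiefel manifolds to decide whether a compact homogeneous space $G/H$ can carry a continuum of different Einstein metrics. B\"ohm, Wang and Ziller \cite{BWZ} proved that the moduli space of unit volume invariant Einstein metrics on a compact simply connected $G/H$ is compact and has finitely many components. They conjectured that there are only finitely many such metrics when the isotropy summands are pairwise inequivalent. In general the normalizer of $H$ produces families of isometric metrics, so the question is whether there are finitely many up to isometry. The survey \cite{SS} records the conjecture that every homogeneous Einstein metric of positive scalar curvature is rigid, that is, isolated in the moduli space of Einstein metrics. Continuous families are known in the noncompact case, where the transitive group varies with the metric \cite{Heber}. To our knowledge, no compact example with positive scalar curvature was known.

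We show that finiteness up to isometry and rigidity both fail (Theorem \ref{thm:main}). Specifically, for every $r\geq2$ and suitable large dimensions, the universal cover of
\begin{equation}\label{eq:manifold}
\St{2}{q+2}\times\Big(\OO(3m+2)/\OO(m)^3\times\St{p_1}{n_1}\times\St{p_2}{n_2}\Big)^r
\end{equation}
carries a family of Einstein metrics parameterized by a torus of dimension $r-1$. All of them are invariant under one transitive group, and each isometry class occurs finitely many times. It follows that there are uncountably many compact homogeneous Einstein manifolds with generic holonomy. Our isotropy representations have equivalent summands, so the conjecture of \cite{BWZ} in its stated form remains open.

We also show that every negative number can be approximated by eigenvalues of the Lichnerowicz Laplacian of compact homogeneous manifolds with $\Ric=g$, the dimension being allowed to vary (Theorem \ref{thm:lich}). Negative eigenvalues were found for the inhomogeneous B\"ohm metrics in \cite{GHP}. For the spectrum on invariant tensors, see \cite{Lauret}.

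The proof has two parts. First, small variations of the metric on a large Stiefel fiber behave like linear fields on the base. This reduces existence to the Einstein equation coupled to such fields, which we solve on a smaller space. Twisting a fiber by its symmetries in this way is the idea of Scherk and Schwarz \cite{ScherkSchwarz}. Second, we arrange that $r$ parts of the metric each break a circle symmetry to a cyclic group of order six, and that the part joining them cannot distinguish this group from the circle. The $r$ parts can then be rotated independently. This is analogous to the accidental symmetries of Weinberg \cite{Weinberg}.

We use the following notation. The manifold $\St{p}{n}$ consists of the $n\times p$ matrices $Y$ with $Y^{\ft}Y=I_p$. For a Euclidean space $P$, the antisymmetric, symmetric and traceless symmetric operators on $P$ form the spaces $\oo(P)$, $\Sym(P)$ and $\Sym_0(P)$. Matrices carry the Frobenius norm. We put $v\wedge w=vw^{\ft}-wv^{\ft}$ and $Q(Z,Z)=\frac12\Tr Z^{\ft}Z$ on $\oo(n)$. The Laplacian $\Delta$ on functions is nonnegative. Compact groups may be disconnected, and $S_r$ is the symmetric group.

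\section{The scalar curvature functional with linear fields}
Let a compact Lie group $K$ act transitively on a closed connected manifold $E$, and identify a tangent space with a reductive complement $\frm$. If $e_i$ is an orthonormal basis for an invariant metric $g$ and $\mathcal B$ is the Killing form, then by \cite[7.39]{Besse}
\begin{equation}\label{eq:scl}
\Scl(g)=-\frac12\sum_i\mathcal B(e_i,e_i)-\frac14\sum_{i,j}|[e_i,e_j]_{\frm}|^2 .
\end{equation}

Let $V$ be an orthogonal $K$-module with an equivariant symmetric operator $\sfM$. A summand on which $\sfM=\mu$ is said to have \emph{mass} $\mu$. A \emph{field} is an equivariant map $u:E\to V$. The pairs $(g,u)$ form an open set in a finite-dimensional vector space. On this set we define
\begin{equation}\label{eq:W}
W(g,u)=\Scl(g)+2\log\vol(g)-|du|^2+\langle\sfM u,u\rangle .
\end{equation}
Each term is constant on $E$. A critical point of $W$ is called a \emph{solution}. The equations are
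$$\Ric=g+\langle du,du\rangle,\qquad \Delta u=\sfM u,$$
so a solution with $V=0$ is an Einstein metric.

The Lie derivatives of a solution along $K$-invariant vector fields lie in the kernel of $\Hess W$. We call the solution \emph{nondegenerate} if they make up the whole kernel. Its \emph{spectrum} is the set of eigenvalues of $\frac12\Hess W$ with respect to the norm
\begin{equation}\label{eq:norm}
\tfrac14|\dot g|_g^2+|\dot u|^2 .
\end{equation}

\begin{lemma}\label{lem:enlarge}
Let $(g,u)$ be a nondegenerate solution and let $V'$ be a module of mass $\mu$. Assume $\mu$ is not an eigenvalue of $\Delta$ on equivariant maps $E\to V'$, as is the case if $\mu<0$. Then $(g,u\oplus0)$ is a nondegenerate solution with values in $V\oplus V'$, and its spectrum contains that of $(g,u)$.
\end{lemma}
\begin{proof}
The new term in $W$ is the nondegenerate quadratic form $\langle(\mu-\Delta)u',u'\rangle$.
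\end{proof}

All our curvature computations are cases of one formula. Let $\R^n=P\oplus U_1\oplus\dots\oplus U_k$, with $\dim P=p$ and $\dim U_l=d_l$. Let $H$ be the product of some of the groups $\OO(U_l)$. A \emph{block metric} on $\OO(n)/H$ is the orthogonal sum of the following:
\begin{itemize}
\item an inner product $h$ on $\oo(P)$;
\item the inner products $|v\wedge w|^2=\langle X_lv,v\rangle|w|^2$ on $P\wedge U_l$, where $X_l\in\Sym(P)$ is positive definite;
\item $x_{ll'}Q$ on $U_l\wedge U_{l'}$ and $x_lQ$ on $\oo(U_l)$, where we put $x_l=0$ if $\OO(U_l)\subset H$.
\end{itemize}
For an $X$-orthonormal basis $f_i$ of $P$ and an $h$-orthonormal basis $A_c$ of $\oo(P)$, put
$$\Phi(h,X)=\frac14\sum_{i,j}h(f_i\wedge f_j,f_i\wedge f_j)+\frac14\sum_c\Tr\big(X^{-1}[A_c,X]\big)^2 .$$

\begin{lemma}\label{lem:block}
Let $\Scl_U$ be the scalar curvature of the induced block metric on $\OO(n-p)/H$, and $\Scl(h)$ that of $(\OO(P),h)$. Then
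\begin{equation}\label{eq:block}
\begin{split}
\Scl={}&\Scl(h)+\Scl_U+\sum_l d_l\Big((n-2)\Tr X_l^{-1}-\frac{d_l-1}{4}x_l\Tr X_l^{-2}-\Phi(h,X_l)\Big)\\
&-\sum_{l<l'}\frac{d_ld_{l'}}2\Big(x_{ll'}\Tr X_l^{-1}X_{l'}^{-1}+\frac{\Tr X_lX_{l'}^{-1}+\Tr X_{l'}X_l^{-1}-2p}{x_{ll'}}\Big).
\end{split}
\end{equation}
If $Y\in\St{p}{n}$ denotes the first $p$ columns and $a$ is a constant matrix with $p$ rows, then
\begin{equation}\label{eq:energy}
|d(Ya)|^2=\sum_c|A_ca|^2+\sum_ld_l\Tr a^{\ft}X_l^{-1}a .
\end{equation}
On a product of such spaces we may let $h$ be any inner product on the sum of the algebras $\oo(P)$. Then $\Scl(h)$ occurs once, and the other terms are summed over the factors, using the corresponding components of the $A_c$.
\end{lemma}
\begin{proof}
On $\oo(n)$ we have $-\mathcal B=2(n-2)Q$. So the first sum in \eqref{eq:scl} is $(n-2)\sum_iQ(e_i,e_i)$. In the second sum, the triples of summands that involve some $P\wedge U_l$ are of three kinds.

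The triple $(\oo(P),P\wedge U_l,P\wedge U_l)$ contributes
$$-\frac{d_l}4\sum_{i,j}h(f_i\wedge f_j,f_i\wedge f_j)-\frac{d_l}2\sum_c|X_l^{1/2}A_cX_l^{-1/2}|^2 .$$
Adding the share $\frac{d_l}2\sum_c|A_c|^2$ of the first sum gives $-d_l\Phi(h,X_l)$.

If $x_l>0$, the triple $(\oo(U_l),P\wedge U_l,P\wedge U_l)$ contributes
$$-\tfrac14d_l(d_l-1)\big(x_l\Tr X_l^{-2}+2p/x_l\big).$$
Its second part cancels against the share $p\dim\oo(U_l)/x_l$ of the first sum.

The triple $(U_l\wedge U_{l'},P\wedge U_l,P\wedge U_{l'})$, together with the share $pd_ld_{l'}/x_{ll'}$, gives the second line of \eqref{eq:block}.

What remains is $\Scl(h)+\Scl_U+(n-2)\sum_ld_l\Tr X_l^{-1}$. The same count applies to products. Formula \eqref{eq:energy} follows by summing over an orthonormal basis.
\end{proof}

\section{Large Stiefel manifolds as fibers}\label{sec:fiber}
Let $P=\R^p$, and suppose $K$ acts on $P^r$ through a homomorphism to $\OO(P)^r\rtimes S_r$. Put
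$$F=(\St{p+d}{n})^r,\qquad G_F=(\OO(n)\times\OO(d))^r,\qquad \frf=\oo(P)^r,$$
where $d=0$ is allowed. The group $\OO(n)$ acts on the left, and $\OO(d)$ acts on the last $d$ columns from the right. The group $K$ permutes the factors and acts on the first $p$ columns from the right. Thus $K\ltimes G_F$ is transitive on $E\times F$, and invariance on $E\times F$ will always refer to this group.

The $G_F$-invariant vector fields on $F$ are those generated by $\frf$. Let $\omega$ be the $\frf$-valued form on $F$ given by the upper left $p\times p$ blocks of $Y^{\ft}dY$. An invariant metric on $E\times F$ has the form
$$g+h(\omega+\theta,\omega+\theta)+(\text{the remaining blocks}).$$
Here $g$ is the quotient metric on $E$, $\theta$ is an $\frf$-valued one-form on $E$, and $h$ and the remaining blocks are functions on $E$. All of them are $K$-equivariant. We will also allow a field of the form $Ya$ on each factor, with $a$ an equivariant function on $E$. We write $\varphi$ for the remaining blocks together with the matrices $a$.

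The fibers are homogeneous and have constant volume, so they are minimal. O'Neill's formula \cite[9.37]{Besse} gives, up to a constant,
\begin{equation}\label{eq:product}
W=\Scl(g)+2\log\vol(g)+W_F(h,\varphi)-|D\varphi|^2-\tfrac14|Dh|_h^2-\tfrac14|\Omega|_h^2 .
\end{equation}
Here $W_F$ is the functional \eqref{eq:W} of the fiber, and $D\varphi=d\varphi-\theta\cdot\varphi$ is measured in the norm \eqref{eq:norm}. Likewise $Dh=dh-\theta\cdot h$. Finally $\Omega=d\theta-\theta\wedge\theta$, and $|\Omega|_h^2$ is summed over ordered pairs of basis vectors.

The next proposition replaces a field on $E$ by a Stiefel fiber. In the first part a new field of smaller mass appears. In the second part no field remains.

\begin{proposition}\label{prop:fiber}
Assume $H^1(E;\R)=0$.
\begin{enumerate}
\item Let $P=P_1\oplus P_2$, with $K$ acting through $(\OO(P_1)\times\OO(P_2))^r\rtimes S_r$, and let $y>1$. Let $(g,u)$ be a nondegenerate solution with values in
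$$\big(\Sym(P_1)\oplus(P_1\otimes P_2)\oplus\Sym(P_2)\oplus\Sym(P_2)\big)^r,$$
where the four summands have masses $2$, $1+y$, $2y$ and $2-2y$. Then for all large $L$, the manifold $E\times(\St{p}{p+L})^r$ has a nondegenerate solution with values in $(\R^{p+L}\otimes P_2)^r$, of mass $y$.

For these solutions $\sqrt L\,\theta\to0$. On each factor the metric on $P\wedge\R^L$ is
\begin{equation}\label{eq:X}
X=L\,X_0^{1/2}e^{2\xi/\sqrt L}X_0^{1/2},\qquad X_0=\diag(I_{P_1},y^{-1}I_{P_2}),
\end{equation}
where $\xi$ converges as $L\to\infty$. The $P_1$-block of the limit is the $\Sym(P_1)$-component of $u$. Its off-diagonal block is a nonzero multiple of the $(P_1\otimes P_2)$-component of $u$.

\item Let $0<y<2$, and let $(g,u)$ be a nondegenerate solution with values in $\Sym(P)^r$, of mass $y$. Then there is $\rho\in(0,1)$ such that, for all large $L$, the manifold $E\times(\St{p+\lfloor\rho L\rfloor}{p+L})^r$ has an invariant Einstein metric with Einstein constant $1$.
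\end{enumerate}
In both cases the quotient metrics converge to $g$, and each point in the spectrum of $(g,u)$ is a limit of points in the spectra of the new solutions.
\end{proposition}

\begin{proof}
Put $h=L\hat h$. We first find an equivariant coordinate $\psi$ for $\varphi$, with values in a fixed Euclidean space, such that the norm \eqref{eq:norm} converges to the Euclidean norm and
\begin{equation}\label{eq:limit}
\begin{gathered}
W_F-\mathrm{const}_L\longrightarrow\langle\sfM\psi,\psi\rangle+\Psi(\hat h),\\
\Psi(\hat h)=\log\det\hat h-\Tr S\hat h-\Tr S'\hat h^{-1}.
\end{gathered}
\end{equation}
Here $S>0$ and $S'\geq0$ are fixed, and the convergence is smooth on compact sets. Apart from $h$, the $r$ factors contribute separately, so we display only one.

\emph{The fiber in case (1).} The field is $Ya$ with $a:P_2\to P$. Put $X=L\hat X$ and $a=\sqrt L\,\hat a$. By Lemma \ref{lem:block}, up to a constant and a term $O(1/L)$,
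\begin{gather*}
W_F=Lw+(p-2)\Tr\hat X^{-1}-\Phi(\hat h,\hat X)-\sum_c|\hat A_c\hat a|^2+\log\det\hat h,\\
w=\Tr\hat X^{-1}+\log\det\hat X+\Tr\hat a^{\ft}(y-\hat X^{-1})\hat a,
\end{gather*}
where the $\hat A_c$ are $\hat h$-orthonormal. Let $\iota:P_2\to P$ be the inclusion and let $\beta=\sqrt{1-1/y}$. Define $\xi$ by \eqref{eq:X}, write $\hat a=\beta\iota+b/\sqrt L$, and put $\psi=(\xi,b)$.

Since $I-\beta^2\iota\iota^{\ft}=X_0$, the point $\varphi_0=(X_0,\beta\iota)$ is critical for $w$. In blocks with respect to $P_1\oplus P_2$, the second order term of $Lw$ is
\begin{multline*}
\langle\sfM\psi,\psi\rangle=2|\xi_{11}|^2+\big|2\xi_{12}+\sqrt{y-1}\,b_1\big|^2\\
+2|\xi_{22}|^2+4\sqrt{y(y-1)}\,\langle\xi_{22},b_2\rangle .
\end{multline*}
The limiting norm is $|\xi|^2+|b|^2$, in which $\xi_{12}$ is counted twice. Hence $\sfM$ has the following eigenvalues:
\begin{itemize}
\item $2$ on $\xi_{11}$;
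\item $1+y$ and $0$ on $(\xi_{12},b_1)$;
\item $2y$ and $2-2y$ on $\xi_{22}$ and the symmetric part of $b_2$;
\item $0$ on the antisymmetric part of $b_2$.
\end{itemize}
The kernel contains the tangent space $\frf\cdot\varphi_0$ to the orbit, and the two have the same dimension. The orthogonal complement is the module in the statement. The remaining terms of $W_F$ converge to a function of the form $\Psi$, up to a constant. This proves \eqref{eq:limit}.

\emph{The fiber in case (2).} There are two blocks $U_1,U_2$, and $\OO(U_2)$ is the isotropy group in $\OO(n)$. For the moment write their dimensions as $\rho L$ and $\sigma L$, with $\rho+\sigma=1$. Let the metric be $LxQ$ on $\oo(U_1)$, $LzQ$ on $U_1\wedge U_2$, and $LX_l$ on $P\wedge U_l$. Apply Lemma \ref{lem:block} to $F$, and once more to compute $\Scl_U$. Up to a constant we obtain $W_F=L^2w_0+Lw_1+O(1)$, with
\begin{align*}
w_0={}&\frac{\rho^3}{4x}+\frac{\rho\sigma}{z}-\frac{\rho^2\sigma x}{4z^2}+\frac{\rho^2}2\log x+\rho\sigma\log z,\\
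w_1={}&\rho(\Tr X_1^{-1}+\log\det X_1)+\sigma(\Tr X_2^{-1}+\log\det X_2)-\frac{\rho^2x}4\Tr X_1^{-2}\\
&-\frac{\rho\sigma}2\Big(z\Tr X_1^{-1}X_2^{-1}+\frac{\Tr X_1X_2^{-1}+\Tr X_2X_1^{-1}}z\Big)+w_2(x,z).
\end{align*}
The smooth function $w_2$ will not matter. Up to $O(1/L)$, the terms containing $\hat h$ are $\log\det\hat h-\rho\Phi(\hat h,X_1)-\sigma\Phi(\hat h,X_2)$.

With $v=x/z$, the critical point equations of $w_0$ are
$$v^2-2v+\rho=0,\qquad z=1-\rho v/2 .$$
The first is the limit of \eqref{eq:jensen} with $v=2\alpha$. We take the simple root $v=1+\sqrt\sigma$. Then $z>0$, because $\rho v=v^2(2-v)<2$, and the critical point is nondegenerate.

The same equations show that $(X_1,X_2)=(xI,zI)$ is critical for $w_1$. Write
$$X_1=xe^{2\xi_1/\sqrt{\rho L}},\qquad X_2=ze^{2\xi_2/\sqrt{\sigma L}},$$
with $x,z$ at their critical values. The limiting norm is $|\xi_1|^2+|\xi_2|^2$. The second order term of $Lw_1$ is the quadratic form on $\Sym(P)\oplus\Sym(P)$ with matrix
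$$\begin{bmatrix}-\sigma x/z^2&\sqrt{\rho\sigma}\,x/z^2\\ \sqrt{\rho\sigma}\,x/z^2&2-2\rho/x\end{bmatrix}.$$
Its smaller eigenvalue is negative. The matrix tends to $\diag(-2,2)$ as $\rho\to0$, and to $\diag(0,-2)$ as $\rho\to1$. We can therefore fix $\rho$ so that its larger eigenvalue is $y$.

For each $L$ we carry out this expansion with $\lfloor\rho L\rfloor/L$ in place of $\rho$, and we scale the deviation of $(x,z)$ from the critical point by $L$. In the limit this deviation contributes a nondegenerate quadratic form from $w_0$ and a linear term from $w_1$. A translation removes the linear term. The coupling to $\xi_1,\xi_2$ is $O(L^{-1/2})$. This proves \eqref{eq:limit}, and now $\ker\sfM=\frf\cdot\varphi_0=0$.

Besides $\Sym(P)^r$ with mass $y$, the coordinate $\psi$ has components of negative mass and components coming from $(x,z)$. The latter have nonzero masses, and equivariant maps into them are constant. By Lemma \ref{lem:enlarge}, $(g,u)$ stays nondegenerate when all these components are added.

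\emph{The limit on $E\times F$.} Put $\theta=\vartheta/\sqrt L$. Split $\psi=\psi_\perp+\psi_\parallel$, with $\psi_\parallel\in\frf\cdot\varphi_0$ and $\psi_\perp$ orthogonal to this space. The equivariant data $(g,\psi,\vartheta,\hat h)$ lie in a finite-dimensional space that does not depend on $L$. Up to constants, \eqref{eq:product} converges smoothly to
\begin{equation}\label{eq:Winfty}
W(g,\psi_\perp)+\Big(\Psi(\hat h)-\tfrac14|d\hat h|_{\hat h}^2\Big)-\Big(|d\psi_\parallel-\vartheta\cdot\varphi_0|^2+\tfrac14|d\vartheta|_{\hat h}^2\Big).
\end{equation}
The function $\Psi$ has a unique maximum $\hat h_0$ by Lemma \ref{lem:concave}, so $\hat h_0$ is $K$-invariant. The point given by $(g,u)$, $\hat h=\hat h_0$, $\psi_\parallel=0$ and $\vartheta=0$ is critical. The Hessian there splits according to the three terms of \eqref{eq:Winfty}, and the second block is negative definite.

An invariant vector field on $E\times F$ is the sum of an invariant vector field on $E$ and a vertical one. We write the latter as $\chi/\sqrt L$, with $\chi:E\to\frf$ equivariant. In the limit its Lie derivative is
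$$\dot\vartheta=d\chi,\qquad\dot\psi_\parallel=\chi\cdot\varphi_0 .$$
These vectors fill the kernel of the third block. Indeed, $d\vartheta=0$ gives $\vartheta=d\chi$, and $\chi$ is equivariant if we choose it with mean zero. Then $\psi_\parallel-\chi\cdot\varphi_0$ is a constant $K$-fixed vector. By averaging, it equals $\chi_0\cdot\varphi_0$ for a $K$-fixed $\chi_0\in\frf$.

The kernel of the first block consists of Lie derivatives by assumption. Lemma \ref{lem:persist} now gives nondegenerate solutions converging to this critical point, and the stated asymptotics follow.

Finally, the norm \eqref{eq:norm} on $E\times F$ converges to
$$\tfrac14|\dot g|^2+|\dot\psi|^2+\tfrac14|\dot{\hat h}|^2+\tfrac12|\dot\vartheta|^2 .$$
This is positive definite and makes the three blocks orthogonal, which proves the statement about spectra.
\end{proof}

To apply the proposition more than once, we need lower bounds for some eigenvalues of $\Delta$.

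\begin{lemma}\label{lem:gap}
For the metrics of Proposition \ref{prop:fiber}(1), let $\Lambda$ be the largest eigenvalue of $X$ on a given factor $\St{p}{n}$, where $n=p+L$. A nonzero $\OO(n)$-equivariant map into a sum of copies of $\R^n$ has Rayleigh quotient at least $L/\Lambda$. For maps into $\Sym_0(\R^n)$ the bound is $2L/\Lambda$.
\end{lemma}
\begin{proof}
It suffices to use the derivatives along $P\wedge\R^L$. The first bound follows from \eqref{eq:energy}. In the second case the value at the base point of a fiber has the form $c=\diag(c_P,-\frac{\Tr c_P}LI_L)$. These derivatives then contribute at least
$$\frac{2L}\Lambda\Big|c_P+\frac{\Tr c_P}LI_P\Big|^2\geq\frac{2L}\Lambda|c|^2 .\qedhere$$
\end{proof}

We give a first application. Let $\Delta_{\mathrm{Lich}}$ denote the Lichnerowicz Laplacian.

\begin{theorem}\label{thm:lich}
Let $\lambda<0$ and $\epsilon>0$. Some product of Stiefel manifolds has a homogeneous metric with $\Ric=g$ for which $\Delta_{\mathrm{Lich}}$ has an eigenvalue within $\epsilon$ of $\lambda$ on invariant, traceless, divergence-free symmetric two-tensors.
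\end{theorem}
\begin{proof}
Choose $y_0>2$ close to $2-\lambda$ and not a power of two. Put $y_i=2^{-i}y_0$, and let $J\geq1$ satisfy $1<y_J<2$. We take $r=1$. For $0\leq i\leq J$ we construct a product $E_i$ of Stiefel manifolds and a nondegenerate solution with values in a module $\Sym(P^{(i)})$ of mass $y_i$. We require that all nonzero eigenvalues of $\Delta$ on equivariant maps into $\Sym(P^{(i)})$ exceed $y_{i+1}$.

Start with a point $E_0$, with $P^{(0)}=\R$ and $u=0$. Its spectrum is $\{y_0\}$. Given $E_{i-1}$, add the summand of negative mass $2-2y_i$ by Lemma \ref{lem:enlarge}. Apply Proposition \ref{prop:fiber}(1) with $P_1=0$, $P_2=P^{(i-1)}$ and $y=y_i$. Put $P^{(i)}=\R^n\oplus P^{(i-1)}$, so that
$$\Sym(P^{(i)})=(\R^n\otimes P^{(i-1)})\oplus\Sym_0(\R^n)\oplus\R\oplus\Sym(P^{(i-1)}).$$
The new field lies in the first summand. By Lemma \ref{lem:gap}, the eigenvalues of $\Delta$ for the first two summands are at least $y_i-o(1)$ and $2y_i-o(1)$. Maps into the last two descend to $E_{i-1}$, so for large $L$ their eigenvalues are zero or exceed $y_i$. Lemma \ref{lem:enlarge} completes the induction.

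Now apply Proposition \ref{prop:fiber}(2) to $E_J$. If $L$ is large enough at each step, we obtain an Einstein metric whose spectrum contains a number $\nu>2$ as close to $y_0$ as we wish. This spectrum is that of $2-2\Ric'$, where $\Ric'$ is the linearized Ricci tensor. The metric itself is an eigenvector with eigenvalue $2$, and Lie derivatives have eigenvalue $0$. An eigenvector for $\nu$ is orthogonal to both, hence traceless and divergence-free. On such tensors $2\Ric'=\Delta_{\mathrm{Lich}}$, which gives the eigenvalue $2-\nu$.
\end{proof}

\section{A hidden symmetry of the Einstein equation}
Let $G=G_0\times G_1\times\dots\times G_r$ be a compact group. Let $H$ be a closed subgroup, with closed normal subgroups $H_j\subset G_j$ for $1\leq j\leq r$. Let $\frm=\frh^\perp$ with respect to a bi-invariant product metric.

Denote by $\fra$ the subspace of $\frm$ fixed by all the $H_j$, and by $\frb_j$ the sum of the nontrivial irreducible $H_j$-submodules of $\frm$. Then $\frb_j\subset\frg_j$, and
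$$\frm=\fra\oplus\frb_1\oplus\dots\oplus\frb_r .$$
This is a version, for several subgroups, of the splitting in \cite[Section 5]{Nguyen}. It is orthogonal for every invariant metric, so we may write $g=g_{\fra}\oplus g_1\oplus\dots\oplus g_r$.

\begin{proposition}\label{prop:hidden}
Let $R_s$, $s\in\R/2\pi\Z$, be a circle in $G$ that centralizes $H$. Assume its weights on $\fra$ have absolute value at most $2$. Let $\kappa\in G$ normalize $H$ and each $H_j$, and assume $\Ad\kappa=\Ad R_{\pi/3}$ on $\fra$. If $g$ is an invariant metric on $G/H$ with Einstein constant $1$ that is preserved by $\Ad\kappa$, then
$$g_s=g_{\fra}\oplus(\Ad R_{s_1})^*g_1\oplus\dots\oplus(\Ad R_{s_r})^*g_r$$
is Einstein for all $s=(s_1,\dots,s_r)$, with the same Einstein constant and volume.
\end{proposition}
\begin{proof}
Equivariance under the groups $H_j$ gives
$$[\fra,\fra]_{\frm}\subset\fra,\qquad[\fra,\frb_j]_{\frm}\subset\frb_j,\qquad[\frb_j,\frb_j]_{\frm}\subset\fra\oplus\frb_j .$$
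Also $[\frb_i,\frb_j]=0$ for $i\neq j$. Thus no term of \eqref{eq:scl} involves two different $\frb_j$, and
$$W(g)=W_0(g_{\fra})+\sum_{j=1}^rW_j(g_{\fra},g_j).$$
Here $W_j$ consists of $\log\det g_j$ and the terms of \eqref{eq:scl} that contain a basis vector of $\frb_j$. Each $W_j$ is invariant under $\Ad R_s$ and under $\Ad\kappa$, acting on both arguments.

The circle has weights of absolute value at most $4$ on the quadratic forms on $\fra$, and on their dual. Therefore any element of these spaces that is fixed by $R_{\pi/3}$ is fixed by the whole circle. Since $g$ is preserved by $\kappa$, this applies to $g_{\fra}$ and to each partial differential $\partial_{\fra}W_j(g_{\fra},g_j)$.

It follows that $(g_{\fra},(\Ad R_{s_j})^*g_j)$ is the image of $(g_{\fra},g_j)$ under a symmetry of $W_j$. At this point the differential of $W_j$ in the second argument still vanishes, and its differential in the first argument is unchanged. Hence $dW(g_s)=0$. The volume is unchanged because $\Ad R_s$ is orthogonal for the bi-invariant metric.
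\end{proof}

The family $g_s$ may consist of isometric metrics, or even be constant. The remaining task is to find an Einstein metric for which this does not happen.

\section{Continuous families of Einstein metrics}
Let $\ell_1,\ell_2,\ell_3\subset\R^2$ be lines at mutual angles $\pi/3$, and let $\Gamma\subset\OO(2)$ be the dihedral group of order $12$ that permutes them. Put
$$\Sigma=\OO(3m+2)/\OO(m)^3 .$$
A point of $\Sigma$ is a frame $Y\in\St{2}{3m+2}$ together with an ordered orthogonal splitting of its complement into three $m$-planes. An element $\delta\in\Gamma$ acts by $Y\mapsto Y\delta^{-1}$, and permutes the three planes as it permutes the lines. It also acts on $\St{2}{q+2}$ by $Y\mapsto Y\delta^{-1}$.

Fix $r\geq2$ and put
$$E_0=\St{2}{q+2}\times\Sigma^r,\qquad K=\big(\OO(q+2)\times\OO(3m+2)^r\times\Gamma\big)\rtimes S_r .$$
The group $\Gamma$ acts on all factors at once. We call the frames on the factors $Y_0,Y_1,\dots,Y_r$. Let
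$$P_1=\R^{q+2}\oplus\R^{3m+2},\qquad P_2=\R^2 .$$
On the $j$-th copy of $P_1\oplus P_2$, the group $\OO(q+2)$, the $j$-th group $\OO(3m+2)$ and $\Gamma$ act on the three summands in the standard way. The equivariant maps into $(P_1\otimes P_2)^r$ are exactly
\begin{equation}\label{eq:u}
u_j=(a_0Y_0,\;a_1Y_j),\qquad j=1,\dots,r,
\end{equation}
with $a_0,a_1\in\R$.

\begin{proposition}\label{prop:start}
Let $\mu=2550/1109\in(2,3)$. For large $q$ and $m$, the space $E_0$ has a nondegenerate solution with values in $(P_1\otimes P_2)^r$, of mass $\mu$, with the following properties.
\begin{enumerate}
\item The metric is a product of block metrics, and $a_0a_1\neq0$.
\item The matrices $X_1,X_2,X_3$ of the metric on $\Sigma$ are not scalar.
\item The number $2$ is not an eigenvalue of $\Delta$ on equivariant maps into $\Sym(P_1)^r$.
\end{enumerate}
\end{proposition}
\begin{proof}
A $K$-invariant metric consists of block metrics on the factors, except that the inner product $h$ on $\oo(2)^{r+1}$ need not be diagonal. By Lemma \ref{lem:block}, $W$ depends on $h$ through $\log\det h-\Tr Sh-\Tr S'h^{-1}$, where $S>0$ and $S'\geq0$ are diagonal. So at a diagonal $h$ the off-diagonal derivatives vanish, whatever the other variables are. The Hessian in these directions is negative definite by Lemma \ref{lem:concave}.

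It is therefore enough to find a critical point with invertible Hessian among product metrics. For these, $W=W_{\mathrm{St}}+rW_\Sigma$, and the two functionals have no variable in common.

On $\St{2}{q+2}$, invariance under $\Gamma$ forces $X$ to be scalar. Write $X=qzI$, $h=qtQ$ and $ra_0^2=qb$. Up to a constant,
$$W_{\mathrm{St}}=2q\Big(\frac{1-b}z+\log z+\mu b\Big)+\Big(\log t-\frac t{2z^2}-\frac{2b}t\Big).$$
Divide the equations for $z$ and $b$ by $q$, and let $q\to\infty$. The limiting system has the solution $z=1/\mu$, $b=1-1/\mu>0$, with $t$ the maximum point of the last bracket. Its Jacobian is block triangular and invertible. The implicit function theorem gives the required critical point for large $q$.

On $\Sigma$, write the metric as $5m/2$ times the block metric with data $h=tQ$, $x_{ll'}=x$ and $X_l$. Invariance under $\Gamma$ means that $X_l$ has an eigenvalue $z_1$ on $\ell_l$ and an eigenvalue $z_2$ on $\ell_l^\perp$, both independent of $l$. On the set $z_1<z_2$ we use the coordinates
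$$\gamma=\tfrac12\Tr X_l,\qquad\eta=\tfrac12\Tr X_l^{-1},$$
which are positive and satisfy $\gamma\eta>1$. The traceless parts of the three matrices $X_l$ make angles $2\pi/3$ with each other. For $l\neq l'$ this gives
\begin{gather*}
\det X_l=\frac\gamma\eta,\qquad\Tr X_l^{-1}X_{l'}^{-1}=\eta^2+\frac\eta\gamma,\qquad\Tr X_lX_{l'}^{-1}=3\gamma\eta-1,\\
\Phi(tQ,X_l)=\frac{t\eta}{2\gamma}+\frac{2(\gamma\eta-1)}t .
\end{gather*}
By \eqref{eq:scl}, $\Scl_U=(\frac{15}2m^3-6m^2)/x$. Writing now $a_1^2=mb$, Lemma \ref{lem:block} gives, up to a constant,
\begin{align*}
\frac56W_\Sigma={}&\frac{5m^2}2\Big(\frac1x+\log x\Big)\\
&+m\Big(\frac1x+(6-2b)\eta-\frac x2\Big(\eta^2+\frac\eta\gamma\Big)-\frac{3\gamma\eta}x+\frac52\log\frac\gamma\eta+\frac{5\mu b}3\Big)\\
&+\Big(\frac56\log t-\frac{t\eta}{2\gamma}-\frac{2(\gamma\eta-1)+2b/3}t\Big).
\end{align*}
Divide the equation for $x$ by $m^2$ and those for $b,\gamma,\eta$ by $m$, and let $m\to\infty$. The limiting equations are equivalent to
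\begin{equation}\label{eq:side}
x=1,\qquad\eta=\frac{5\mu}6,\qquad\eta(6\gamma^2-1)=5\gamma,\qquad 2b=6-\eta-6\gamma .
\end{equation}
The last one comes from the derivative $\gamma\partial_\gamma+\eta\partial_\eta$. These equations have the solution
$$\gamma=\frac{17}{25},\qquad\eta=\frac{2125}{1109},\qquad 2b=\frac{107}{27725}>0,\qquad\gamma\eta=\frac{1445}{1109}>1 .$$
The system \eqref{eq:side} is triangular in $x,\eta,\gamma,b$. Its Jacobian is invertible because $12\gamma\eta-5\neq0$. The last bracket in $W_\Sigma$ has a unique nondegenerate maximum in $t$. The implicit function theorem again applies, which proves existence together with (1) and (2).

The equivariant maps into $\Sym(P_1)^r$ are spanned by constants, by the off-diagonal blocks $Y_0Y_j^{\ft}$, and by the traceless parts of $Y_0Y_0^{\ft}$ and $Y_jY_j^{\ft}$. Each of these is an eigenfunction. The eigenvalues are, in the same order,
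$$0,\qquad2\mu,\qquad\frac{2(q+2)}{qz},\qquad\frac{4(3m+2)\eta}{5m}.$$
The last two tend to $2\mu>2$. This proves (3).
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\geq2$. There are integers $q,m,p_1,n_1,p_2,n_2$ such that the universal cover $M$ of \eqref{eq:manifold} is a homogeneous space of a compact connected semisimple group and carries a smooth family of invariant metrics
$$g_s,\qquad s\in(\R/\pi\Z)^{r-1},$$
of constant volume, with $\Ric(g_s)=g_s$. For each $s$ there are only finitely many $s'$ such that $g_{s'}$ is isometric to $g_s$.

In particular, $M$ has uncountably many pairwise non-homothetic invariant Einstein metrics, and none of the $g_s$ is rigid.
\end{theorem}
\begin{proof}
\emph{An Einstein metric.} Take the solution of Proposition \ref{prop:start}, and put $y=\mu-1\in(1,2)$. Add zero fields in $\Sym(P_1)^r$ with mass $2$, and in two copies of $\Sym(P_2)^r$ with masses $2y$ and $2-2y$. The solution stays nondegenerate by Lemma \ref{lem:enlarge}. Here we use property (3) and the fact that equivariant maps into $\Sym(P_2)^r$ are constant.

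For large $L$, Proposition \ref{prop:fiber}(1) gives a nondegenerate solution on
$$E_1=E_0\times(\St{p_1}{n_1})^r,\qquad p_1=q+3m+6,\quad n_1=p_1+L .$$
Its field has mass $y$ and takes values in $(\R^{n_1}\otimes\R^2)^r$. Put $P'=\R^{n_1}\oplus\R^2$, so that
$$\Sym(P')=(\R^{n_1}\otimes\R^2)\oplus\Sym_0(\R^{n_1})\oplus\R\oplus\Sym(\R^2).$$
Equivariant maps into the last two summands are constant. By Lemma \ref{lem:gap}, the eigenvalues of $\Delta$ for the second summand are at least $2-o(1)>y$. So the solution is nondegenerate with values in $\Sym(P')^r$.

Since $E_1$ is a quotient of a compact semisimple group, $H^1(E_1;\R)=0$, as is also true of $E_0$. Proposition \ref{prop:fiber}(2), with a second large parameter $L'$, gives an Einstein metric $g$ on
$$E_2=E_1\times(\St{p_2}{n_2})^r,\qquad p_2=n_1+2+d,\quad n_2=p_2+d',$$
where $d+d'=L'$. This is the manifold \eqref{eq:manifold}. We first fix $q$ and $m$, then $L$, and then $L'$. We may assume that $q,m,L,d,d'\geq5$.

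\emph{The family.} The group
$$G=\OO(q+2)\times\prod_{j=1}^rG_j,\qquad G_j=\OO(3m+2)\times\OO(n_1)\times\OO(n_2)\times\OO(d),$$
is transitive on $E_2$ and preserves $g$. At the point given by the standard frames, the isotropy group is
$$H=\OO(q)\times\prod_jH_j,\qquad H_j=\OO(m)^3\times\OO(L)\times\OO(d)\times\OO(d')\subset G_j .$$
It is embedded diagonally according to the decompositions
\begin{equation}\label{eq:blocks}
\begin{aligned}
\R^{q+2}&=\R^2\oplus\R^q,\\
\R^{3m+2}&=\R^2\oplus U_1\oplus U_2\oplus U_3,\\
\R^{n_1}&=\R^{q+2}\oplus\R^{3m+2}\oplus\R^2\oplus\R^L,\\
\R^{n_2}&=\R^{n_1}\oplus\R^2\oplus\R^d\oplus\R^{d'} .
\end{aligned}
\end{equation}
Here $\dim U_l=m$, and $H$ acts trivially on every copy of $\R^2$.

Let $R_s\in G$ rotate all these copies of $\R^2$ by the angle $s$ and fix the other blocks. It centralizes $H$. Let $\kappa$ be $R_{\pi/3}$ followed by the corresponding cyclic permutation of $U_1,U_2,U_3$, wherever they occur.

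By construction $g$ is also invariant under $\Gamma$, whose action commutes with that of $G$. The rotation by $\pi/3$ in $\Gamma$ moves the base point to its image under $\kappa^{-1}$. Hence $\Ad\kappa$ preserves the inner product $g$ on $\frm$.

Each nontrivial irreducible $H_j$-module occurs at most once in each line of \eqref{eq:blocks}, and it is of real type. So the fixed subalgebra of $\prod_jH_j$ is
$$\oo(q+2)\oplus\big(\oo(2)\oplus\oo(q+6)\oplus\oo(q+8)\big)^r ,$$
and this contains $\fra$. The cyclic permutation acts trivially on it. The circle has weights $0,\pm1$ in \eqref{eq:blocks}, so its weights on this subalgebra have absolute value at most $2$.

Proposition \ref{prop:hidden} now gives Einstein metrics $g_s$ of constant volume. We set $s_r=0$. Since $\kappa^3=R_\pi$, the family has period $\pi$ in each $s_j$.

\emph{An invariant that detects $s$.} The identity component of the centralizer of $\frh$ in $G$ is
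$$C=\SO(2)\times\big(\SO(2)\times\SO(6)\times\SO(8)\big)^r .$$
It acts on the $H$-fixed subspaces in \eqref{eq:blocks}. We show that different $g_s$ lie in different orbits of $C$.

Write $\R^2_0\subset\R^{q+2}$ for the first fixed subspace. For the $j$-th factor, write $\R^2_j\subset\R^{3m+2}$ and $\R^6_j\subset\R^{n_1}$ for the next two. Let $\iota_0,\iota_1,\iota_2$ be the inclusions of the three copies of $\R^2$ in $\R^6_j$, in the order of \eqref{eq:blocks}.

Use $Q$ to regard the inner product $g^{-1}$ dual to $g$ as a form on $\frm$. If $U$ is one of the blocks $\R^q$, $U_l$ or $\R^L$, then invariance under $H$ gives
$$g^{-1}(v\wedge w,v'\wedge w')=\langle Tv,v'\rangle\langle w,w'\rangle\qquad(w,w'\in U)$$
for a linear map $T$ between the fixed subspaces containing $v$ and $v'$. In this way we obtain four maps:
\begin{itemize}
\item $\mathsf A_j:\R^2_0\to\R^6_j$, from $U=\R^q$;
\item $\mathsf B_j:\R^2_j\to\R^6_j$, the sum of the maps from $U=U_1,U_2,U_3$;
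\item $\mathsf C_j:\R^6_j\to\R^6_j$, from $U=\R^L$;
\item $\mathsf Z_j:\R^2_j\to\R^2_j$, from $U=U_1$.
\end{itemize}
Put
$$\mathsf N_j=\mathsf B_j^{\ft}(L\mathsf C_j-I)^2\mathsf A_j:\R^2_0\to\R^2_j .$$
We claim that $\mathsf N_j$ is invertible and that $\mathsf Z_j$ is not scalar, provided $L$ and then $L'$ are large enough.

The covectors used here are pulled back from $E_1$, so the four maps depend only on the quotient metric on $E_1$. As $L'\to\infty$ this converges to the solution on $E_1$. Both conditions are open, so it suffices to check them for that solution.

As $L\to\infty$, the map $\mathsf Z_j$ converges to a positive multiple of the matrix $X_1^{-1}$ of Proposition \ref{prop:start}, which is not scalar. Next, the horizontal lift of a vector in $\R^2_0\wedge\R^q$ or $\R^2_j\wedge U_l$ has the same vector as its component in $\oo(n_1)$, up to an error $O(|\theta|)=o(L^{-1/2})$. The sum $\sum_lX_l^{-1}$ is scalar. Hence
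$$\mathsf A_j=c_0\iota_0+o(L^{-1/2}),\qquad\mathsf B_j=c_1\iota_1+o(L^{-1/2}),$$
where the numbers $c_0,c_1$ have positive limits. By \eqref{eq:X}, on $\R^6_j$ we have
$$L\mathsf C_j-I=(y-1)\iota_2\iota_2^{\ft}-\frac2{\sqrt L}X_0^{-1/2}\xi X_0^{-1/2}+O(1/L).$$
The $P_1$-block of $\xi$ tends to zero, and its off-diagonal block tends to a nonzero multiple of \eqref{eq:u}. Since $a_0a_1\neq0$, both $\sqrt L(L\mathsf C_j-I)\mathsf A_j$ and $\sqrt L(L\mathsf C_j-I)\mathsf B_j$ converge to nonzero multiples of $\iota_2$. Thus $L\mathsf N_j$ converges to a nonzero multiple of the identity. This proves the claim.

By invariance under $\kappa$, the maps $\mathsf A_j,\mathsf B_j,\mathsf C_j$ commute with the rotation by $\pi/3$. They therefore commute with all rotations. So they are the same for all $g_s$, and $\mathsf N_j$ is a nonzero multiple of a rotation. On the other hand, passing from $g$ to $g_s$ conjugates $\mathsf Z_j$ by the rotation through $s_j$.

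Let $\zeta_j\in\Sym_0(\R^2_0)\cong\mathbb C$ be the traceless part of $\mathsf N_j^{\ft}\mathsf Z_j\mathsf N_j$. For a suitable orientation of this identification,
$$\zeta_j(g_s)=e^{2is_j}\zeta_j(g)\neq0 .$$
Under $C$, the rotations of $\R^2_j$ and $\R^6_j$ cancel in $\mathsf N_j^{\ft}\mathsf Z_j\mathsf N_j$, and the factors $\SO(8)$ have no effect. A rotation of $\R^2_0$ multiplies all the $\zeta_j$ by the same number. The ratios $\zeta_j/\zeta_r$ are therefore invariant under $C$, and they determine $s\in(\R/\pi\Z)^{r-1}$.

\emph{Isometry classes.} Lift the metrics to $M=\tilde G/\tilde H$. Here $\tilde G$ is the universal cover of the identity component of $G$, which is compact and semisimple, and $\tilde H$ is the connected subgroup with Lie algebra $\frh$.

Suppose infinitely many $g_s$ are isometric to one metric $g_*$, by isometries $f_s:(M,g_s)\to(M,g_*)$. Each $f_s$ transports the action of $\tilde G$ to a homomorphism from $\tilde G$ into the compact group $\mathrm{Isom}(M,g_*)$. There are finitely many such homomorphisms up to conjugacy. Indeed, the homomorphisms of Lie algebras form a real algebraic set, which has finitely many components, and the conjugacy classes in it are open by Whitehead's lemma.

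Pass to an infinite subset and compose the $f_s$ with isometries of $g_*$. We may then assume that all these homomorphisms coincide. The maps $f_{s'}^{-1}f_s$ commute with $\tilde G$, so they belong to the compact group $N(\tilde H)/\tilde H$. This group has finitely many components, and its identity component acts on invariant metrics through $C$. Hence two metrics $g_s$ and $g_{s'}$ with $s\neq s'$ lie in one orbit of $C$, a contradiction.

All the $g_s$ have the same Einstein constant, so homothetic members of the family are isometric. The last assertions follow.
\end{proof}

\begin{corollary}
There are uncountably many pairwise non-homothetic compact simply connected homogeneous Einstein manifolds whose holonomy group is the full special orthogonal group.
\end{corollary}
\begin{proof}
Each $(M,g_s)$ is a finite product of irreducible homogeneous Einstein manifolds with Einstein constant $1$. So uncountably many different irreducible factors occur. By Berger's classification, a factor with smaller holonomy is symmetric, K\"ahler or quaternion-K\"ahler. In the last case it is symmetric by a theorem of Alekseevskii. In the K\"ahler case it is a generalized flag manifold with one of its finitely many invariant K\"ahler--Einstein metrics. These possibilities form a countable list; see \cite[Chapters 8, 10 and 14]{Besse}.
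\end{proof}

\section{Discussion}
We have shown that the moduli space of invariant Einstein metrics on a compact homogeneous space can contain families with arbitrarily many parameters. The Stiefel fibers tie the rotations of the frames $Y_1,\dots,Y_r$ to the rotation of $Y_0$, so that the relative angles cannot be removed by an isometry. At the same time they do not pass the anisotropy of one factor $\Sigma$ on to the others. The three blocks in $\Sigma$ are used for this second point. Two blocks would leave a symmetry of order four, which does not exclude the weight $4$ in the proof of Proposition \ref{prop:hidden}.

The dimensions come from the implicit function theorem, and we have no explicit bound for them. It would be interesting to find a small example. The construction needs many simple factors in the transitive group, a large isotropy group, and equivalent isotropy summands. It therefore leaves open the finiteness question for simple transitive groups, for left-invariant metrics on compact Lie groups, and for pairwise inequivalent summands.

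\appendix
\section{Two lemmas on critical points}
The following elementary facts were used above.

\begin{lemma}\label{lem:concave}
Let $S>0$ and $S'\geq0$ be symmetric matrices. On positive definite matrices, the function $\Psi(h)=\log\det h-\Tr Sh-\Tr S'h^{-1}$ has negative definite Hessian and a unique maximum.
\end{lemma}
\begin{proof}
The second derivative in the direction $\dot h$ is
$$-\Tr(h^{-1}\dot h)^2-2\Tr\big(S'h^{-1}\dot hh^{-1}\dot hh^{-1}\big),$$
which is negative for $\dot h\neq0$. Also $\Psi(h)\leq\log\det h-c\Tr h$ for some $c>0$. So $\Psi\to-\infty$ when an eigenvalue of $h$ tends to $0$ or $\infty$.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $W_L\to W$ in $C^2$ near $x_0\in\R^N$, all functions being smooth. Let $T_L(x)$ be linear maps from a fixed finite-dimensional space to $\R^N$, smooth in $x$ and converging uniformly to $T(x)$. Assume
$$dW_L(x)\circ T_L(x)=0\ \text{ for all }x,\qquad dW(x_0)=0,\qquad\ker\Hess W(x_0)=\operatorname{im}T(x_0).$$
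Then for large $L$ there are critical points $x_L\to x_0$ of $W_L$ with $\ker\Hess W_L(x_L)=\operatorname{im}T_L(x_L)$.
\end{lemma}
\begin{proof}
Let $Z$ be a complement to $\operatorname{im}T(x_0)$. The Hessian of $W$ is nondegenerate on $Z$. So the restriction of $W_L$ to $x_0+Z$ has a critical point $x_L\to x_0$ with invertible Hessian. For large $L$ we still have $Z+\operatorname{im}T_L(x_L)=\R^N$. The differential $dW_L(x_L)$ vanishes on both summands, so $x_L$ is critical.

Differentiating $dW_L\circ T_L=0$ shows that $\operatorname{im}T_L(x_L)$ lies in the kernel of the Hessian. The kernel meets $Z$ only in zero, so it is no larger.
\end{proof}

\end{document}
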